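# How Few Gradient Evaluations Can Policy Evaluation Use? Tight Bounds from Single Transitions to Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batching SVRG and SCSG fit a linear value function to stored transitions while economizing on gradient evaluations. We determine how far such savings can go. Suppose that $n$ transitions are stored as rollouts of length $\ell$, the effective horizon is $h$, and the feature covariance is at least $I/\kappa$. For methods obeying a linear span condition, and over an explicit range of parameters, the optimal cost per constant-factor reduction of the error is
$$\Theta\Big(n+\sqrt{n\kappa h}+\frac h\ell\min\big\{\kappa,\sqrt{n\kappa/\ell}\big\}\Big).$$
With single transitions, the horizon multiplies the conditioning term, and no batch schedule, momentum or adaptive sampling can prevent this. Rollouts lift the barrier quickly: length $h^{1/3}$ already gives a square-root dependence on the horizon, and the exponent $1/3$ is sharp. The matching algorithm takes time linear in the number of features per step.

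## 1 Introduction

Policy evaluation asks for the expected discounted return of a fixed policy, and many reinforcement learning algorithms solve it repeatedly on stored experience. With $d$ linear features, the usual target is the least-squares temporal difference (LSTD) solution (Boyan, 2002). Computing it directly requires a $d\times d$ matrix, so iterative methods with $O(d)$ work per step are used when $d$ is large.

Du et al. (2017) wrote this problem as a finite-sum saddle point and proved that SVRG and SAGA converge linearly on it. Peng et al. (2020) replaced the full gradient of SVRG with a mini-batch estimate, obtaining batching SVRG and SCSG for policy evaluation. Mustafin et al. (2024) then reduced the dependence on the condition number from quadratic to linear.

These upper bounds leave open where the savings must stop. Known lower bounds treat the horizon and the finite sum separately, and do not say whether the two difficulties add or multiply. We show that the answer depends on how many consecutive transitions are kept together.

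Our contributions are the following:

1. We prove a lower bound in terms of the dataset size, feature conditioning, horizon and rollout length. For single transitions it is $\Omega(h\min\{\kappa,\sqrt{n\kappa}\}\ln(1/\epsilon))$. This covers all the iterative methods above, under any tuning.
2. We give an algorithm that attains the bound at every rollout length up to the horizon. It computes the same one-step LSTD solution, so using rollouts introduces no bias.
3. We identify $\min\{\sqrt{\kappa h/n},\,h^{1/3}\}$ as the rollout length that is necessary and sufficient, up to constants, for the cost $n+\sqrt{n\kappa h}$.

## 2 BACKGROUND

We approximate the value function by $\theta^\top\phi(s)$, where $\phi(s)\in\mathbb R^d$. The discount factor is $\gamma\in[3/4,1)$, and $h=1/(1-\gamma)\ge4$ is the effective horizon.

The dataset consists of $m$ *rollouts* of length $\ell$, where $\ell$ is a power of two. A rollout lists the features $x_0,\dots,x_\ell$ of consecutive states, together with $\ell$ rewards. Rollouts are stored in arbitrary order, and one need not begin where another ends. There are $n=m\ell$ transitions, written $(\phi_t,r_t,\phi'_t)$. The case $\ell=1$ is a collection of individual transitions, which is how Peng et al. (2020) access the data.

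## 3 OBJECTIVE FUNCTIONS

Let $\hat A,\hat b,\hat C$ be the averages over $t\in[n]$ of
$$\hat A_t=\phi_t(\phi_t-\gamma\phi'_t)^\top,\qquad \hat b_t=r_t\phi_t,\qquad \hat C_t=\phi_t\phi_t^\top .$$
The empirical mean squared projected Bellman error is $\frac12\|\hat A\theta-\hat b\|^2_{\hat C^{-1}}$, with minimizer $\theta^\star=\hat A^{-1}\hat b$. Its saddle-point form has component gradients
$$F_t(\theta,\omega)=\big(-\hat A_t^\top\omega,\ \ \hat A_t\theta-\hat b_t+\hat C_t\omega\big).$$
An output $\hat\theta$ is *$\epsilon$-accurate* if $\mathbb E\|\hat\theta-\theta^\star\|^2\le\epsilon\|\theta^\star\|^2$.

**Assumption 1.** All features have norm at most one, $\hat C\succeq I/\kappa$, and the data are *balanced*: $\sum_t\phi'_t\phi_t'^\top=\sum_t\phi_t\phi_t^\top$.

Balance is the empirical form of stationarity of the second moments. It holds for a closed trajectory, and for complete episodes with their restart transitions, however these are cut and shuffled. It is implied by the state-by-state balance condition of Mustafin et al. (2024).

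Put $\Delta_t=\phi_t-\phi'_t$, $\bar x_t=(\phi_t+\phi'_t)/2$ and $D=\frac1n\sum_t\Delta_t\Delta_t^\top$. Then
$$\hat A=S+W,\qquad S=\frac1h\hat C+\frac\gamma2D,\qquad W=\frac\gamma n\sum_t\bar x_t\Delta_t^\top. \tag{1}$$
The symmetric part of $\bar x_t\Delta_t^\top$ is $\frac12(\phi_t\phi_t^\top-\phi'_t\phi_t'^\top)$, so balance makes $W$ skew-symmetric. We write
$$\mu=\frac1{\kappa h},\qquad \chi=\frac{\kappa h}{n},\qquad \ell^\star=\min\{\sqrt\chi,\ h^{1/3}\}.$$
Since $S\succeq\mu I$, the matrix $\hat A$ is invertible.

## 4 EXISTING OPTIMIZATION ALGORITHMS

**Batching SVRG and SCSG.** The guarantees of Peng et al. (2020) contain a term of at least $\|G\|^2/\lambda_{\min}(G)^2$, where
$$G=\begin{pmatrix}0&-\sqrt\beta\hat A^\top\\ \sqrt\beta\hat A&\beta\hat C\end{pmatrix},\qquad \beta=\frac{8\lambda_{\max}(\hat A^\top\hat C^{-1}\hat A)}{\lambda_{\min}(\hat C)}.$$
This term can reach $\kappa^4h^4$ under Assumption 1. For example, let half of the transitions alternate between $\pm(1,0)$, and let the rest stay at $(0,\sqrt{2/\kappa})$. Then $\|G\|\ge2\kappa$ and $\lambda_{\min}(G)\le2/(\kappa h^2)$.

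**Primal methods.** On data balanced state by state, TD-SVRG costs $\tilde O(n+1/\lambda_{\min}(S))$, which is at most $\tilde O(n+\kappa h)$ (Mustafin et al., 2024). Fitted value iteration with an accelerated least-squares solver costs $\tilde O(h(n+\sqrt{n\kappa}))$.

**Span methods.** Our lower bound concerns the following class. A method maintains a subspace $U\subseteq\mathbb R^d$, initially $\{0\}$, and queries transitions one at a time.

- A query of $t$ is a *miss* if $r_t=0$ and $\phi_t,\phi'_t\perp U$. The method learns only that it missed.
- Otherwise the query is a *hit*. The method receives the entire rollout containing $t$, and all features of that rollout are added to $U$.

The output must lie in $U$. Queries may be randomized and adaptive, and memory and computation are unlimited.

On a miss, $F_t$ vanishes on $U\times U$. On a hit, both parts of $F_t$ lie in the enlarged subspace. Hence any algorithm that starts at zero and forms linear combinations of gradients is a span method, with one query per gradient evaluation. This includes GTD2, SAGA, SVRG, batching SVRG, SCSG, TD-SVRG and their momentum variants. Some restriction is unavoidable, because direct LSTD reads each transition only once.

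## 5 PROPOSED METHOD

This section gives the algorithm that attains our lower bound. If $\ell>\max\{1,\ell^\star\}$, we first cut the rollouts to the largest power-of-two length not exceeding $\max\{1,\ell^\star\}$. In this section, $\ell$ and $m$ refer to the data after cutting.

### 5.1 Splitting a rollout into triangles and a chord

For an interval $I=[a,b]$ of a rollout, let $\Delta_I=x_a-x_b$ and $\bar x_I=(x_a+x_b)/2$. If $I'$ and $I''$ are the left and right halves of $I$, then $\Delta_I=\Delta_{I'}+\Delta_{I''}$, $\bar x_{I'}-\bar x_I=\Delta_{I''}/2$ and $\bar x_{I''}-\bar x_I=-\Delta_{I'}/2$. Therefore
$$\bar x_{I'}\Delta_{I'}^\top+\bar x_{I''}\Delta_{I''}^\top=\bar x_I\Delta_I^\top+\tfrac12\big(\Delta_{I''}\Delta_{I'}^\top-\Delta_{I'}\Delta_{I''}^\top\big). \tag{2}$$
Applied recursively, this writes a rollout's contribution to $W$ as one *triangle* for each dyadic interval of length at least two, plus one *chord* for $[0,\ell]$.

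We collect these terms in blocks $(E_i,a_i,N_i,X_i)$. Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

| Block | $E_i$ | $w_i=na_i$ | $N_i$ | $X_i$ |
|---|---|---|---|---|
| Transition $t$ | $[\phi_t/\sqrt h,\ \sqrt{\gamma/2}\,\Delta_t]$ | $1$ | $a_iI$ | $0$ |
| Triangle of length $2^k$ | $[\Delta_{I'},\ \Delta_{I''}]$ | $3^{-k}$ | $a_iI+\frac\gamma{2n}J$ | $0$ |
| Chord, if $\kappa\le m$ | $\Delta_{[0,\ell]}$ | $1/\ell$ | $a_i$ | $\frac\gamma n\bar x_{[0,\ell]}$ |
| Chord, if $\kappa>m$ | $[\Delta_{[0,\ell]},\ \bar x_{[0,\ell]}]$ | $\ell/h$ | $a_iI+\frac\gamma{2n}J$ | $0$ |

There are $2n$ blocks, and each involves at most three states. For chords with $\kappa\le m$, set $\sigma_i=\gamma/(2n)$ and $q_i=\chi+3\ell$. For all other blocks, set
$$\sigma_i=\frac1n\min\{1,(\chi w_i)^{-1/2}\},\qquad q_i=6\sqrt{\chi/w_i}+2/w_i .$$
Finally, let $K=\sum_iq_i$.

### 5.2 Variance reduction over blocks

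The algorithm stores one or two numbers $v_i$ per block as an estimate of $E_i^\top\theta$.

> **Algorithm 1.** Input: the dataset, $\kappa$, $h$, and a number of epochs $M$.
>
> 1. Compute $\hat b$. Set $\theta=0$, $g=0$ and all $v_i=0$.
> 2. For each of $M$ epochs:
> 3. $\quad$ Set $c=\hat b+\mu\theta+\sum_{i\text{ triangle or chord}}a_iE_iv_i$.
> 4. $\quad$ Repeat $\lceil10K\rceil$ times:
> 5. $\qquad$ $\theta\leftarrow\big(K\theta+(c-g)/\mu\big)/(K+1)$.
> 6. $\qquad$ Draw $i$ with probability $q_i/K$ and set $\delta=E_i^\top\theta-v_i$.
> 7. $\qquad$ $\theta\leftarrow\theta-(\sigma_iE_i+X_i)\delta/(\mu q_i)$.
> 8. $\qquad$ With $s=(N_i+\sigma_iI)^\top\delta/(a_iq_i)$, set $v_i\leftarrow v_i+s$ and $g\leftarrow g+(E_iN_i+X_i)s$.
> 9. Return $\theta$.

For a chord with $\kappa\le m$, line 7 moves along $x_0$, as a TD update across the whole rollout would. This damps the sampling noise. The stored sum $g$ uses the midpoint $\bar x_{[0,\ell]}$ instead, which preserves the one-step fixed point.

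## 6 COMPLEXITY ANALYSIS

### 6.1 Notations and preliminary

Define
$$\mathcal T=n+\sqrt{n\kappa h}+T_1,\qquad T_1=\frac h\ell\min\{\kappa,\sqrt{m\kappa}\},\qquad L=\ln(1/\epsilon).$$
The last two terms of $\mathcal T$ have ratio
$$\frac{T_1}{\sqrt{n\kappa h}}=\min\Big\{\frac{\sqrt\chi}{\ell},\ \Big(\frac{h^{1/3}}{\ell}\Big)^{3/2}\Big\}. \tag{3}$$

### 6.2 Lower bound for span methods

**Theorem 1.** *Let $\kappa\ge24$, $\ell\le h$ and $\epsilon\le1/64$, and suppose that*
$$hL\max\{1,\sqrt{\kappa/m}\}\ \le\ n\ \le\ \kappa h. \tag{4}$$
*Consider a span method that is $\epsilon$-accurate on every dataset, of any dimension, with these parameters and satisfying Assumption 1. On some such dataset it makes at least $c_0\mathcal TL$ queries in expectation, where $c_0>0$ is an absolute constant.*

The left inequality in (4) leaves room for the hard instances. A condition of this kind is needed, since $O(nm)$ queries reveal everything a span method can reach. If the right inequality fails, then $\mathcal T=\Theta(n)$, and locating a single rewarded transition already takes $\Omega(n)$ queries.

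*Proof sketch.* We build two chains along which $\theta^\star$ decays slowly, and hide each link at a random location.

In the first chain, link $j$ is a rollout from $e_j-\rho e_{j-1}$ to $e_{j-1}-\rho e_j$, up to scale. This first-order all-pass filter preserves second moments. Its decay rate is the *product* of a discount term and the conditioning term $1-\rho$. Finding each link costs $\Omega(m)$ queries, which yields $T_1$.

In the second chain, each link is one marked state inside a slowly varying episode. Finding it costs $\Omega(n)$ queries for every $\ell$, which yields $\sqrt{n\kappa h}$. Appendix A gives the full proof.

Two properties of the first chain, with $\ell=1$, bear directly on batching SVRG and SCSG.

- If $\kappa\le2n$, the data can be arranged into one closed tabular trajectory. Uniform sampling is unaffected by storage order. These methods therefore need $\Omega(\kappa hL)$ evaluations even when the trajectory is stored in order, and TD-SVRG is optimal up to logarithms among span methods that sample uniformly.
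- If $\kappa\ge2n$, every $F_t$ vanishes at $(\theta^\star,0)$. The bound then holds although the complexity measure $\mathcal H$ in the SCSG guarantee of Peng et al. (2020) is zero.

### 6.3 Convergence of the proposed method

**Theorem 2.** *Under Assumption 1, Algorithm 1 is a span method, and its output satisfies*
$$\mathbb E\|\theta-\theta^\star\|^2\le16\,\kappa h\,(0.91)^M\|\theta^\star\|^2 .$$
*Each epoch uses $O(\mathcal T)$ queries and $O(\mathcal Td)$ arithmetic operations. The working memory is $O(n+d)$ numbers.*

*Proof.* See Appendix B.

**Corollary 1.** *Under the conditions of Theorem 1, and for $\epsilon\le1/(\kappa h)$, the optimal expected number of queries for span methods is $\Theta(\mathcal TL)$. It is $O(\sqrt{n\kappa h}\,L)$ if and only if $\ell=\Omega(\ell^\star)$.*

*Proof.* Theorem 2 needs $M=O(\ln(\kappa h/\epsilon))=O(L)$ epochs, matching Theorem 1. The second claim follows from (3) and $n\le\sqrt{n\kappa h}$. ∎

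For example, when $\kappa=n$, the optimal cost equals $\Theta((\sqrt h+h/\ell^{3/2})L)$ passes over the data. The guarantee for TD-SVRG is $O(hL)$ passes.

**Table 1.** Worst-case costs, omitting logarithmic factors.

| Method or bound | Gradient evaluations |
|---|---|
| Guarantees for batching SVRG and SCSG | conditioning term at least $\kappa^4h^4$ |
| TD-SVRG | $n+\kappa h$ |
| Optimal, $\ell=1$ | $n+h\min\{\kappa,\sqrt{n\kappa}\}$ |
| Optimal, $\kappa\le n/\ell$ | $n+\sqrt{n\kappa h}+\kappa h/\ell$ |
| Optimal, $\kappa>n/\ell$ | $n+\sqrt{n\kappa h}+h\sqrt{n\kappa}/\ell^{3/2}$ |

## 7 RELATED WORKS

The closest lower bound is that of Li, Lan and Pananjady (2023). They show that span methods need $\Omega(h\ln(1/\epsilon))$ evaluations of the exact Bellman residual, and they match this for well-conditioned features. Goyal and Grand-Clément (2023) prove a related bound for value iteration and obtain acceleration for reversible chains. These lower bounds involve neither a finite sum nor feature conditioning.

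Finite-sum lower bounds were proved by Lan and Zhou (2018), Woodworth and Srebro (2016), and Arjevani and Shamir (2016). Han, Xie and Zhang (2024) treat saddle points. We borrow the standard strategy of distributing a tridiagonal chain (Nesterov, 2004) among components. The new task is to realize such chains by balanced rollouts with the sharp decay rates.

The symmetric part in (1) underlies the gradient-splitting view of Liu and Olshevsky (2021), which Mustafin et al. (2024) use for TD-SVRG. Our inner loop draws on SAGA and on accelerated primal-dual methods (Defazio, 2016; Zhang and Xiao, 2017; Chambolle et al., 2018). Our outer loop is an inexact proximal point iteration (Rockafellar, 1976). Identity (2) is the classical dyadic triangulation of signed area, familiar from the construction of Lévy area. We know of no published tight bound that includes the rollout length.

## 8 CONCLUSION

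We have determined the worst-case gradient complexity of batch policy evaluation for span methods in the range (4). Savings from batching or acceleration on single transitions stop at $h\min\{\kappa,\sqrt{n\kappa}\}$. Further savings require consecutive transitions, and rollouts of length $h^{1/3}$ provide all of them.

The lower bound does not cover methods outside the span model. For $\kappa>2m$, our first hard instance is balanced only in its second moments, so data balanced state by state may be easier in that regime.

## A PROOF OF THEOREM 1

Let $e_1,\dots,e_d$ be the standard basis, and put $e_0=0$ and $V_j=\operatorname{span}(e_0,\dots,e_j)$. A method is in *phase $j$* when $j$ is the least positive index with $U\subseteq V_{j-1}$. A *null rollout* has zero features and zero rewards. Condition (4) implies $n\ge4h$ and $m\ge4$.

**Lemma 1.** *Fix a span method, and suppose that a random dataset has the following properties.*

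- *(a) The solution $\theta^\star\ne0$ is deterministic, and $e^{-\lambda}\le\theta^\star_j/\theta^\star_{j-1}\le1$ for $2\le j\le d$.*
- *(b) A query in phase $j\le d$ leaves $U\subseteq V_j$.*
- *(c) For $j\le d/2+1$, given the history before phase $j$, that phase ends within $R$ queries with probability at most $1/2$.*

*If the method is $\epsilon$-accurate on every realization, with $\epsilon\le1/64$, then on some realization it makes at least $\frac R{32}\min\{d,L/\lambda\}$ queries in expectation.*

*Proof.* Let $T$ be the expected number of queries, averaged also over the dataset. We may assume $T\le Rd/16$. Put $k=\lfloor8T/R\rfloor+1$, so that $k-1\le d/2$.

Call a phase short if it starts and then ends within $R$ queries. By (c), the number of short phases among the first $k$ is stochastically dominated by $\mathrm{Bin}(k,1/2)$. With probability at least $1/2$, at least $k/2$ of them are therefore not short. On this event, (b) shows that leaving $V_{k-1}$ takes more than $kR/2>4T$ queries.

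By Markov's inequality, the method makes more than $4T$ queries with probability at most $1/4$. Its output thus lies in $V_{k-1}$ with probability at least $1/4$. By (a), the squared error is then at least
$$\sum_{j\ge k}(\theta_j^\star)^2\ge e^{-2\lambda(k-1)}\sum_{j\le d-k+1}(\theta_j^\star)^2\ge\tfrac12e^{-16\lambda T/R}\|\theta^\star\|^2 .$$
Hence $\epsilon\ge\frac18e^{-16\lambda T/R}$. Since $\ln(1/(8\epsilon))\ge L/2$, we obtain $T\ge RL/(32\lambda)$. ∎

### A.1 The term $T_1$

**Construction.** Set
$$s=\lceil2m/\kappa\rceil,\qquad \rho=1-\min\{1,\sqrt{2m/\kappa}\},\qquad d=\lfloor m/(2s)\rfloor .$$
If $\kappa\ge2m$, then $s=1$. Otherwise $\rho=0$ and $s\le4m/\kappa$. In both cases $d\ge1$ and
$$s(1-\rho)^2\ge\frac{2m}\kappa,\qquad s(1-\rho)\le\frac{4m}{\min\{\kappa,\sqrt{m\kappa}\}},\qquad d\ge\frac{\min\{m,\kappa\}}{16}. \tag{5}$$

Write $y\to y'$ for the rollout with $x_0=\dots=x_{\ell-1}=y$ and $x_\ell=y'$. It contributes $\ell yy^\top$ to $n\hat C$, and $\frac\ell hyy^\top+\gamma y(y-y')^\top$ to $n\hat A$. For $j\in[d]$, let
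$$y_j=(e_j-\rho e_{j-1})/\sqrt2,\qquad y'_j=(e_{j-1}-\rho e_j)/\sqrt2 .$$
*Level $j$* consists of one *link* $y_j\to y'_j$ and $s-1$ *loops* $y_j\to y_j$.

Add the closing rollout $0\to\sqrt{(1-\rho^2)/2}\,e_d$, and fill the remaining slots with null rollouts. One transition of link 1 has reward one, and all other rewards are zero. Store the $m$ rollouts in uniformly random order.

**Assumption 1.** All feature norms are at most one. We have
$$y_jy_j^\top-y'_jy_j'^\top=\tfrac{1-\rho^2}2\big(e_je_j^\top-e_{j-1}e_{j-1}^\top\big).$$
The sum over $j$ telescopes and is cancelled by the closing rollout, so the data are balanced. The triangle inequality gives $\sum_j(u_j-\rho u_{j-1})^2\ge(1-\rho)^2\|u\|^2$, where $u_0=0$. By (5), $\hat C=\frac sm\sum_jy_jy_j^\top\succeq I/\kappa$.

**Property (a).** Put $\eta=s\ell/(\gamma h)$. Then
$$n\hat A=\gamma\sum_jy_j\big((1+\eta)y_j-y'_j\big)^\top,\qquad n\hat b=y_1 .$$
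The $y_j$ are linearly independent, so we may equate their coefficients in $\hat A\theta^\star=\hat b$. This gives $\theta_1^\star>0$ and, for $j\ge2$,
$$(1+\eta)(\theta^\star_j-\rho\theta^\star_{j-1})=\theta^\star_{j-1}-\rho\theta^\star_j .$$
Equivalently,
$$\frac{\theta^\star_{j-1}}{\theta^\star_j}=1+\frac{\eta(1-\rho)}{1+\rho+\eta\rho}.$$
By (5), $\eta(1-\rho)\le8m/T_1$. Thus (a) holds with $\lambda=8m/T_1$.

**Properties (b) and (c).** In phase $j\le d$, queries to higher levels, null rollouts and the closing rollout all miss. Queries to loops of level $j$ also miss, because loops exist only when $\rho=0$. Lower levels have their features in $V_{j-1}$. Only link $j$ can therefore end the phase, and its features lie in $V_j$. This proves (b).

Condition on the method's random seed and on the slots of all rollouts at levels below $j$. These determine the history before phase $j$, and all further queries until link $j$ is queried. That link is uniform over $m-(j-1)s\ge m/2$ slots. Hence (c) holds with $R=m/4$.

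**Conclusion.** We have $\min\{\kappa,\sqrt{m\kappa}\}=\min\{m,\kappa\}\max\{1,\sqrt{\kappa/m}\}$. By (4) and (5), it follows that $T_1L\le m\min\{m,\kappa\}\le16md$. Lemma 1 gives at least $T_1L/2048$ queries.

### A.2 The term $\sqrt{n\kappa h}$

**Construction.** Let $p$ be the least multiple of $\ell$ that is at least $\max\{\sqrt h,4n/\kappa\}$. Then
$$2\le p\le\max\{\ell,\ 2\sqrt h,\ 8n/\kappa\}\le n/3 .$$
Set $d=\lfloor n/(3p)\rfloor\ge n/(6p)$ and $\alpha=\sqrt{n/(\kappa p)}\le1/2$. Define
$$\psi_t=\min\{t/p,\ 1,\ 3-t/p\}\quad(0\le t\le3p),\qquad f_j=e_j-e_{j-1}.$$
For $j\in[d]$, draw $\tau_j$ independently and uniformly from $\{p+1,\dots,2p-1\}$. *Episode $j$* has $3p$ transitions through the features
$$x_t=\alpha\psi_te_j+\tfrac14\mathbf 1\{t=\tau_j\}f_j,\qquad 0\le t\le3p .$$
We call state $\tau_j$ *marked*. The transition leaving the marked state of episode 1 has reward one, and all other rewards are zero.

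Store the episodes in uniformly random order, cut them into rollouts, and append null rollouts to reach $n$ transitions. No rollout meets two episodes, because $\ell$ divides $p$.

**Assumption 1.** Squared feature norms are at most $(3/4)^2+(1/4)^2<1$. Every episode begins and ends at zero, so the data are balanced.

Let $B=\sum_jf_jf_j^\top$. Telescoping gives $\sum_j(e_jf_j^\top+f_je_j^\top)=B+e_de_d^\top$. Since $p\le\|\psi\|^2\le3p$,
$$n\hat C=\alpha^2\|\psi\|^2I+\Big(\frac1{16}+\frac\alpha4\Big)B+\frac\alpha4e_de_d^\top\succeq\frac n\kappa I .$$

**Property (a).** The sequence $\psi$ equals one at the marked state and at both of its neighbours. Therefore
$$n\hat A=\alpha^2\mathcal E I+\Big(\frac1{16}+\frac\alpha{4h}\Big)B+\frac\alpha{4h}e_de_d^\top,\qquad n\hat b=\Big(\alpha+\frac14\Big)e_1,$$
where
$$\mathcal E=\sum_{t<3p}\psi_t(\psi_t-\gamma\psi_{t+1})=\frac{\|\psi\|^2}h+\frac\gamma p\le\frac{4p}h .$$
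Neither $\hat A$ nor $\hat b$ is random. Put $y=8/\sqrt\chi$. Then $\hat A$ is a positive multiple of $\nu I+B+\nu'e_de_d^\top$, with
$$0\le\nu\le16\alpha^2\mathcal E\le y^2,\qquad 0\le\nu'\le4\alpha/h\le y .$$
Reading rows $d,\dots,2$ of $\hat A\theta^\star=\hat b$ gives $\theta^\star_{j-1}=(1+\xi_j)\theta^\star_j$, where
$$\xi_d=\nu+\nu',\qquad \xi_j=\nu+\frac{\xi_{j+1}}{1+\xi_{j+1}} .$$
Since $(y+y^2)/(1+y+y^2)\le y$, backward induction gives $0\le\xi_j\le y+y^2$. As $1+y+y^2\le e^{2y}$, property (a) holds with $\lambda=16/\sqrt\chi$.

**Properties (b) and (c).** In phase $j$, episodes below $j$ have their features in $V_{j-1}$. Among all other transitions, only the two adjacent to the marked state of episode $j$ can be hits. That episode lies in $V_j$, which proves (b).

Condition on the seed, and on the positions and marks of the episodes below $j$. These determine all queries until the marked state of episode $j$ is found in phase $j$. For $j\le d/2+1$, that state is uniform over
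$$(d-j+1)(p-1)\ge dp/4\ge n/24$$
positions. Each query tests at most two positions, so (c) holds with $R=n/96$.

**Conclusion.** Condition (4) and $1\le\ell\le h$ give
$$L\sqrt\chi=L\sqrt{\frac\kappa m}\sqrt{\frac h\ell}\le\frac n{\sqrt{h\ell}}\le\min\Big\{m,\frac n{\sqrt h}\Big\},\qquad L\sqrt\chi\le\sqrt{\frac{n\kappa}h}\le\kappa .$$
It follows that $d\ge\min\{m/6,\ n/(12\sqrt h),\ \kappa/48\}\ge L\sqrt\chi/48$. Lemma 1 gives $\Omega(n\sqrt\chi\,L)=\Omega(\sqrt{n\kappa h}\,L)$ queries.

Finally, $n\le\kappa h$ implies $\mathcal T\le3\max\{T_1,\sqrt{n\kappa h}\}$. The two constructions together prove Theorem 1. ∎

## B PROOF OF THEOREM 2

If the rollouts are cut, their new length is at least $\ell^\star/2$. By (3), this changes $\mathcal T$ by at most a constant factor. We may therefore assume $\ell\le\max\{1,\ell^\star\}$, so that $\ell^2\le h$ and $\ell\le1+\sqrt\chi$. Define
$$\Gamma_i=E_iN_i+X_i,\qquad P=\mu I+\sum_ia_iE_iE_i^\top .$$

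**Lemma 2.** *The blocks have the following properties.*

- *(i) $\mu I+\sum_i\Gamma_iE_i^\top=P+W$, and $\sum_iX_iE_i^\top$ is skew-symmetric.*
- *(ii) $S\preceq P\preceq8S$.*
- *(iii) $\|\sigma_iE_i+X_i\|^2/\mu+\|N_i+\sigma_iI\|^2/a_i\le2\sigma_iq_i$ for every $i$.*
- *(iv) $2\le K=O(\mathcal T)$.*

*Proof.* (i) By (2), $W$ is the sum of the triangle terms $\frac\gamma{2n}E_iJE_i^\top$ and
$$W_0=\frac\gamma n\sum_{\text{rollouts}}\bar x_{[0,\ell]}\Delta_{[0,\ell]}^\top .$$
The matrix $W$ and the triangle terms are skew-symmetric, hence so is $W_0$. If $\kappa\le m$, then $\sum_iX_iE_i^\top=W_0$. If $\kappa>m$, then all $X_i$ vanish, and the chord terms $\frac\gamma{2n}E_iJE_i^\top$ sum to $(W_0-W_0^\top)/2=W_0$.

(ii) The transition blocks contribute exactly $S$ to $P$, and $\mu I\preceq\hat C/h$. By Cauchy–Schwarz, the triangles of length $2^k$ contribute at most $3^{-k}2^{k-1}D$. All triangles together contribute at most $D$.

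The columns $\Delta_{[0,\ell]}$ of the chords also contribute at most $D$, since $w_i\ell\le1$ for both kinds of chord.

For the midpoint columns, fix a rollout and $0\le t<\ell$. The vector $\bar x_{[0,\ell]}-x_t$ is half of a signed sum of the rollout's increments $\Delta_j$. Hence
$$(\bar x_{[0,\ell]}^\top u)^2\le2(x_t^\top u)^2+\frac\ell2\sum_j(\Delta_j^\top u)^2 .$$
Sum over $t$ and over rollouts, and divide by $nh$. Since $\ell^2\le h$, the midpoint columns contribute at most $2\hat C/h+D/2$. Altogether, using $\gamma\ge3/4$,
$$0\preceq P-S\preceq3\hat C/h+\tfrac52D\preceq7S .$$

(iii) Recall that $1/\mu=n\chi$. For a chord with $\kappa\le m$, we have $\sigma_iE_i+X_i=\gamma x_0/n$. The left side divided by $2\sigma_i$ is then at most
$$\gamma\chi+(1/\ell+\gamma/2)^2\ell/\gamma\le\chi+3\ell=q_i .$$
Every other block has $\|E_i\|^2\le8$, $\|N_i\|\le1/n$ and $\sigma_i\le1/n$. The same ratio is then at most
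$$4(n\sigma_i)\chi+\frac2{(n\sigma_i)w_i}\le6\sqrt{\chi/w_i}+2/w_i=q_i .$$

(iv) The transitions contribute $n(6\sqrt\chi+2)\ge2$ to $K$. The triangles contribute
$$\sum_{k=1}^{\log_2\ell}\frac n{2^k}\big(6\sqrt\chi\,3^{k/2}+2\cdot3^k\big)\le39n\sqrt\chi+6n\ell=O(n+\sqrt{n\kappa h}).$$
If $\kappa\le m$, the chords contribute $\kappa h/\ell+3n=T_1+3n$. If $\kappa>m$, they contribute $\frac h\ell(6\sqrt{m\kappa}+2m)\le8T_1$. ∎

For a state $z=(\theta,(v_i)_i)$ of the algorithm, define
$$\|z\|_*^2=\mu\|\theta\|^2+\sum_ia_i\|v_i\|^2 .$$
Let $\mathcal L\theta=(\theta,(E_i^\top\theta)_i)$, so that $\|\mathcal L\theta\|_*^2=\theta^\top P\theta$.

**Lemma 3.** *Fix an epoch and let $\bar\theta=(P+W)^{-1}c$. One inner iteration $z\mapsto z^+$ satisfies*
$$\mathbb E\big[\|z^+-\mathcal L\bar\theta\|_*^2\ \big|\ z\big]\le(1-1/K)\,\|z-\mathcal L\bar\theta\|_*^2 .$$

*Proof.* Write $u=\theta-\bar\theta$, $\tilde v_i=v_i-E_i^\top\bar\theta$ and $\Psi=\|z-\mathcal L\bar\theta\|_*^2$. Let $u_1$ be the value of $u$ after line 5.

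The algorithm maintains $g=\sum_i\Gamma_iv_i$. By Lemma 2(i),
$$\mu K(u_1-u)=-\mu u_1-\sum_i\Gamma_i\tilde v_i .$$
Line 5 therefore changes $\Psi$ by
$$-\frac2K\Big(\mu\|u_1\|^2+\sum_iu_1^\top\Gamma_i\tilde v_i\Big)-\mu\|u_1-u\|^2. \tag{6}$$

Put $\delta_i=E_i^\top u_1-\tilde v_i$, which is the value of $\delta$ if block $i$ is drawn. Expand the squares in lines 7 and 8, and bound the quadratic terms by Lemma 2(iii). The expected change in $\Psi$ from these lines is at most
$$\frac2K\sum_i\Big(-u_1^\top(\sigma_iE_i+X_i)\delta_i+\delta_i^\top(N_i+\sigma_iI)\tilde v_i+\sigma_i\|\delta_i\|^2\Big). \tag{7}$$

Add (6) and (7), and substitute $E_i^\top u_1=\tilde v_i+\delta_i$. The terms belonging to block $i$ equal $2/K$ times
$$-(\tilde v_i+\delta_i)^\top(N_i\tilde v_i+\sigma_i\delta_i)-u_1^\top X_iE_i^\top u_1+\delta_i^\top(N_i+\sigma_iI)\tilde v_i+\sigma_i\|\delta_i\|^2 .$$
This simplifies to $-a_i\|\tilde v_i\|^2-u_1^\top X_iE_i^\top u_1$. The second term sums to zero over $i$, by Lemma 2(i). Thus
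$$\mathbb E\Psi^+\le\Psi-\frac2K\sum_ia_i\|\tilde v_i\|^2-\frac{2\mu}K\|u_1\|^2-\mu\|u_1-u\|^2 .$$
Since $K\ge2$ and $\|u\|^2\le2\|u_1\|^2+2\|u_1-u\|^2$, the right side is at most $(1-1/K)\Psi$. ∎

**One epoch.** Let $z$ and $z'$ be the states at the start and end of an epoch. Put $z^\star=\mathcal L\theta^\star$ and $\bar u=\bar\theta-\theta^\star$. By (1), $(P+W)\theta^\star=\hat b+(P-S)\theta^\star$. Subtracting this from $(P+W)\bar\theta=c$ gives
$$(P+W)\bar u=\mu(\theta-\theta^\star)+\sum_{i\text{ triangle or chord}}a_iE_i(v_i-E_i^\top\theta^\star).$$
Take the inner product with $\bar u$, and apply Cauchy–Schwarz and Lemma 2(ii):
$$\bar u^\top P\bar u\le\sqrt{\bar u^\top(P-S)\bar u}\ \|z-z^\star\|_*\le\sqrt{\tfrac78\,\bar u^\top P\bar u}\ \|z-z^\star\|_* .$$
Hence $\|\mathcal L\bar\theta-z^\star\|_*\le\sqrt{7/8}\,\|z-z^\star\|_*$, and so $\|z-\mathcal L\bar\theta\|_*\le2\|z-z^\star\|_*$. Apply Lemma 3 for $\lceil10K\rceil$ iterations and use Minkowski's inequality:
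$$\mathbb E\big[\|z'-z^\star\|_*^2\ \big|\ z\big]\le\big(\sqrt{7/8}+2e^{-5}\big)^2\|z-z^\star\|_*^2\le0.91\,\|z-z^\star\|_*^2 .$$
Initially $\|z-z^\star\|_*^2=\theta^{\star\top}P\theta^\star\le16\|\theta^\star\|^2$, because $\|S\|\le\|\hat A\|\le2$. Since $\mu\|\theta-\theta^\star\|^2\le\|z-z^\star\|_*^2$, the stated error bound follows.

**Cost.** Each inner iteration reads at most three features and performs $O(d)$ operations. Lines 1 and 3 cost $O(nd)$. Lemma 2(iv) then gives the cost per epoch. Besides $O(1)$ vectors in $\mathbb R^d$, the algorithm stores $O(1)$ numbers per block.

**The span condition.** We maintain the invariant that $\theta,g,c\in U$, and that $v_i=0$ for every block of an unrevealed rollout. Line 1 is implemented by querying every transition. Rewarded transitions are hits, so $\hat b\in U$. Line 3 has nonzero terms only from revealed rollouts.

To process a block, query at most three transitions containing its states. If its rollout is then revealed, all the vectors needed are known and lie in $U$. Otherwise all these queries missed. In that case $E_i^\top\theta=0$ and $v_i=0$, so $\delta=0$ and lines 7 and 8 change nothing. The invariant is preserved, and Algorithm 1 is a span method. ∎
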